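# The size of frames that guarantee descent at a kink

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive spanning set contains a descent direction for every nonzero linear function on $R^n$. The corresponding problem is studied for sublinear functions which have Lipschitz constant at most one, slope at most $-\mu$ in some direction, and a subdifferential at the origin of dimension at most $k$. For $1\le k<n$ and $0<\mu<1$, the smallest fixed set containing a descent direction for all such functions is shown to have $n\mu^{-k}$ members, up to factors polynomial in $k$. For fixed $k$, the number of orthonormal frames required is of order $\mu^{-k}$, independently of $n$. If each frame comes from one Householder reflection and $\mu$ is small, this rises to order $n\mu^{-k}$. In even dimensions there is also a wedge of any fixed acute angle which a Householder frame generated from a uniform point of the cube meets with probability exponentially small in $n$. The upper bounds are probabilistic existence proofs.

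## Contents

1. Introduction
2. Connections with covering problems
3. Orthonormal frames
4. The general construction
5. The lower bound
6. Householder frames
7. Discussion and conclusion

## 1 Introduction

At a point of nondifferentiability, a direct search method seeks a direction $s$ along which the directional derivative is negative. Often this derivative has the form

$$f(s)=\max_{a\in K}a^Ts,\qquad s\in R^n, \tag{1}$$

where $K$ is compact and convex. We call $f$ a $(k,\mu)$-*kink* if $K$ lies in the Euclidean unit ball, $\dim K\le k$, and $f(d)\le-\mu$ for some unit vector $d$. After scaling, such functions arise at nonstationary points of $\ell_1$ fitting problems where $k$ residuals vanish, and of minimax problems where $k+1$ pieces are active.

A set $S\subset R^n$ is a $(k,\mu)$-*descent set* if every $(k,\mu)$-kink is negative at some member of $S$. Let $N(n,k,\mu)$ be the least size of such a set. When $k=0$ these are the positive spanning sets, and $N=n+1$ by Davis [9].

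Price, Reale and Robertson [16] examine the wedge $f=\max\{a^Tx,b^Tx\}$, where $a$ and $b$ are unit vectors. If its descent directions fill an angle $\theta$, it is a kink with $k=1$ and $\mu=\sin(\theta/2)$. They note that a random direction succeeds with probability $\theta/2\pi$, and their algorithm obtains random directions from frames oriented by Householder matrices. This article asks how many directions make success certain, and whether Householder frames supply them economically.

Convergence theory for nonsmooth direct search usually relies on directions which become dense, or are drawn at random indefinitely [1, 10, 12]. It does not determine $N$. Van Dyke and Asaki [19] observed that the Householder directions of OrthoMADS [1] are unevenly distributed.

The closest quantitative results come from geometry. For $n=k+1$ the problem is that of covering a sphere by caps, treated by Rogers [17] and by Böröczky and Wintsche [6]. For $k=1$ it amounts to cutting a sphere by hyperplanes into cells of diameter about $\theta$. There a count of cells gives a lower bound of order $n/\theta$, and random hyperplanes attain this up to logarithmic factors [4, 14]. Stability results for phase-only sensing [7, 13] appear to remove the logarithm, so no novelty is claimed for the order of $N$ when $k=1$. For general fixed $k$, the $\epsilon$-net theorem [5] gives $N=O(n\mu^{-k}\log(2/\mu))$, while the immediate lower bounds are $n+1$ and $\mu^{-k}$.

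The main result is that there are absolute constants $c,C>0$ with

$$c\,k^{-3}\,n\mu^{-k}\;\le\;N(n,k,\mu)\;\le\;C\,k^{6}\,n\mu^{-k}\qquad(1\le k<n,\ 0<\mu<1). \tag{2}$$

Section 2 restates the problem geometrically. Section 3 attains the order $n\mu^{-k}$, for fixed $k$, with a union of orthonormal frames. Sections 4 and 5 prove the two halves of (2). Section 6 shows that, for fixed $k$ and small $\mu$, restricting to Householder frames costs a further factor of order $n$, however the reflections are chosen.

Throughout, $1\le k<n$, $0<\mu<1$, $m=k+1$ and $\varphi=\arcsin\mu$. The positive constants $c,C$ are absolute, and $c_k,C_k$ depend only on $k$. Their values may change from line to line. A Gaussian matrix has independent standard normal entries.

## 2 Connections with covering problems

Let $\mathcal P$ be the set of $m\times n$ matrices with orthonormal rows. Let $D_\beta$ be the cone of nonzero $y\in R^m$ with $\angle(y,e_1)<\beta$.

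**Lemma 1** *For each $(k,\mu)$-kink $f$ there is a $P\in\mathcal P$ such that*

$$f(x)\le-\|Px\|\sin\big(\varphi-\angle(Px,e_1)\big)\quad\text{whenever }Px\in D_\varphi. \tag{3}$$

*A set $S$ is a $(k,\mu)$-descent set if and only if $PS$ meets $D_\varphi$ for every $P\in\mathcal P$.*

**Proof:** The set $K$ lies in a subspace $E$ of dimension $m$. By projecting and normalizing, the unit vector $d$ with $f(d)\le-\mu$ may be taken in $E$. Let the rows of $P$ be an orthonormal basis of $E$ beginning with $d$. Each $a\in K$ has $a^Td\le-\sin\varphi$, so its component orthogonal to $d$ has norm at most $\cos\varphi$. This gives (3), and hence sufficiency.

Conversely, given $P$, write $Px=(t,y)\in R\times R^k$. Then

$$f(x)=\|y\|\cos\varphi-t\sin\varphi \tag{4}$$

is a $(k,\mu)$-kink which is negative exactly when $Px\in D_\varphi$. ♠

Thus every $m$-dimensional projection of a descent set must yield a covering of the sphere by caps of radius $\varphi$. Three standard facts are needed.

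First, let $\sigma$ be the uniform probability measure on directions in $R^m$. Comparing a cap with its flat base, and with the hemisphere on that base, gives

$$\frac{\sin^k\beta}{\sqrt{2\pi m}}\le\sigma(D_\beta)\le\sin^k\beta,\qquad 0<\beta\le\pi/2. \tag{5}$$

For $0<t\le1$ one has $\sin(t\varphi)\ge t\mu$. A maximal separated set therefore gives a net of the unit sphere with angular mesh $t\varphi$ and at most

$$\sqrt{2\pi m}\,\big(2/(t\mu)\big)^k \tag{6}$$

points.

Second, an invertible $m\times m$ matrix $A$ multiplies angles by at most $\operatorname{cond}A=\|A\|\|A^{-1}\|$. It multiplies the $\sigma$-measure of a cone by at most $(\operatorname{cond}A)^k$. Both statements follow by differentiating $z\mapsto Az/\|Az\|$.

Third, define

$$\mathcal W(r)=\{A\in R^{m\times m}:\|A\|\le r,\ \|A^{-1}\|\le r\},\qquad\kappa=4m^2.$$

A Gaussian $A$ lies in $\mathcal W(\kappa)$ with probability at least $1/2$. Indeed, $\Pr(\|A\|_F>2m)\le1/4$. Also, the distance from each row to the span of the others is the modulus of a standard normal variable. With probability at least $3/4$ all these distances exceed $1/(4m)$, and then $\|A^{-1}\|_F\le4m^{3/2}$.

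For a Gaussian $r\times n$ matrix with $r\le n$, we also use the following bounds [8]. The largest singular value exceeds $\sqrt n+\sqrt r+t$ with probability at most $e^{-t^2/2}$. The smallest is below $\sqrt n-\sqrt r-t$ with probability at most $e^{-t^2/2}$.

## 3 Orthonormal frames

An *orthonormal frame* consists of the columns of an orthogonal matrix and their negatives. The centre and size of the frame are omitted, as only directions matter here.

**Theorem 2** *There is a family of at most $C_k\mu^{-k}$ orthonormal frames in $R^n$ such that every $(k,\mu)$-kink satisfies $f(q)\le-c_k\mu/\sqrt n$ for some member $q$ of one of the frames.*

**Proof:** Let $r=\lfloor n/m\rfloor$. For a matrix $Q$ with $n$ columns, let $Q^{(1)},\dots,Q^{(r)}$ be its first $r$ blocks of $m$ consecutive columns. We claim there are $\kappa'\le C_k$ and orthogonal matrices $Q_1,\dots,Q_L$, with $L\le C_k$, such that

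$$\text{for each }P\in\mathcal P,\quad \sqrt n\,PQ_l^{(j)}\in\mathcal W(\kappa')\ \text{ for some }l,j. \tag{7}$$

The argument is of the kind used for Kashin's decomposition [15]. Put $\gamma=1/(12\kappa\sqrt m)$. Take a $\gamma$-net of $\mathcal P$ in the Frobenius norm with at most $(1+2\sqrt m/\gamma)^{mn}$ points.

For a net point $P_0$ and a Haar distributed $Q$, the matrix $\sqrt nP_0Q$ is distributed as $(WW^T/n)^{-1/2}W$, where $W$ is Gaussian of size $m\times n$. By Hoeffding's inequality, at least $r/4$ blocks of $W$ lie in $\mathcal W(\kappa)$, except with probability $e^{-r/8}$. If $n\ge16m$, the singular values of $W/\sqrt n$ lie in $[1/2,2]$, except with probability $2e^{-n/32}$.

Hence there is an $n_k$ such that, for $n\ge n_k$, at least $r/4$ blocks of $\sqrt nP_0Q$ lie in $\mathcal W(2\kappa)$ with probability at least $1-e^{-c_kn}$. By a union bound over the net, there are $L\le C_k$ matrices among which every net point has such a $Q_l$.

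If $\|P-P_0\|_F\le\gamma$, then

$$\sum_j n\|(P-P_0)Q_l^{(j)}\|_F^2\le n\gamma^2.$$

For one of the blocks just found, the corresponding term is at most $4n\gamma^2/r\le8m\gamma^2\le(4\kappa)^{-2}$. That block of $\sqrt nPQ_l$ lies in $\mathcal W(4\kappa)$.

When $n<n_k$ the net has at most $C_k$ points. For each of them take an orthogonal $Q$ with $Q^{(1)}=P_0^T$, so that $\|PQ^{(1)}-I\|\le\gamma$. This proves (7) in all cases.

Now let $T$ be a net of the unit sphere in $R^m$ with mesh $\varphi/(2\kappa'^2)$. By (6) it can be chosen with $|T|\le C_k\mu^{-k}$. For each $l$ and each $z\in T$, the vectors $Q_l^{(1)}z,\dots,Q_l^{(r)}z$ are orthonormal. Complete them to an orthonormal frame.

Given a kink, take $P$ from Lemma 1 and $A=\sqrt nPQ_l^{(j)}$ from (7). Choose $z\in T$ nearest in angle to $A^{-1}e_1$, and put $q=Q_l^{(j)}z$. Then $\angle(Pq,e_1)\le\varphi/2$ and $\|Pq\|\ge1/(\kappa'\sqrt n)$. Inequality (3) gives $f(q)\le-\mu/(2\kappa'\sqrt n)$. ♠

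No factor $\log(1/\mu)$ appears because the random choice in (7) does not involve $\mu$. All of the fine resolution is supplied inside subspaces of dimension $m$.

## 4 The general construction

The constant in Theorem 2 grows rapidly with $k$, since the net $T$ allows for the worst distortion in every direction at once. Polynomial dependence on $k$ is obtained by working with the measure of the distorted cone instead.

**Theorem 3** $N(n,k,\mu)\le Ck^6n\mu^{-k}$.

The proof occupies the next three subsections.

### 4.1 A target set of matrices

Put $\epsilon=1/(4m)$, $\varphi_1=(1-\epsilon)\varphi$, $\varphi_2=(1-2\epsilon)\varphi$ and $p=\sigma(D_{\varphi_2})$. By (5),

$$c\mu^k/\sqrt m\le p\le\mu^k. \tag{8}$$

Define $V(A)=\sigma(A^{-1}D_{\varphi_2})$. Gaussian measure restricted to $\mathcal W(\kappa)$ is invariant under left multiplication by orthogonal matrices. Under it the direction of $Az$ is uniform for each $z\neq0$, so Fubini's theorem gives

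$$E\big[V(A)\,1_{\mathcal W(\kappa)}(A)\big]=p\,\Pr\big(A\in\mathcal W(\kappa)\big)\ge p/2.$$

On $\mathcal W(\kappa)$ one has $\kappa^{-2k}p\le V\le\kappa^{2k}p$. This range is covered by at most $Cm\log m$ intervals $[\lambda,2\lambda)$. Hence for some $\lambda\le\min\{1,\kappa^{2k}p\}$ the set

$$\mathcal A=\{A\in\mathcal W(\kappa):V(A)\ge\lambda\}$$

has Gaussian measure $\omega$ satisfying

$$\omega\lambda\ge\frac{cp}{m\log m},\qquad\text{and consequently}\qquad\log(2/\omega)\le Cm\log m. \tag{9}$$

Partition $R^{m\times m}$ into half-open grid cubes of side $\epsilon/(8m\kappa)$. Let $\mathcal A^+$ be the union of the cubes which meet $\mathcal A$. There are at most $\exp(Cm^2\log m)$ of these. Choose a representative $A_0\in\mathcal A$ in each.

If $A$ lies in the cube of $A_0$, then $AA_0^{-1}$ and $A_0^{-1}A$ are both within $\epsilon/8$ of $I$. Their condition numbers are therefore at most $1+\epsilon/2$. In particular

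$$V(A)\ge(1+\epsilon/2)^{-k}V(A_0)\ge\lambda/2. \tag{10}$$

### 4.2 Directions in $R^m$

We construct a set $T\subset R^m$ such that

$$AT\text{ meets }D_\varphi\text{ for every }A\in\mathcal A^+,\qquad|T|\le C\lambda^{-1}m^2\log m. \tag{11}$$

Take a net of the sphere with mesh $\epsilon\varphi/(4\kappa^2)$, as in (6). For each representative $A_0$ and each net point $w$, form the cone

$$\Gamma(A_0,w)=\{z\ne0:\angle(A_0z,A_0w)<\varphi_1\}.$$

Retain only the cones of measure at least $\lambda/2$. Since $\lambda\le\kappa^{2k}\mu^k$, their number $M$ satisfies $M\lambda\le e^\Lambda$, where $\Lambda=Cm^2\log m$.

Let $A$ lie in the cube of $A_0$, and put $z_0=A^{-1}e_1$. Some net point $w$ has $\angle(A_0w,A_0z_0)\le\epsilon\varphi/4$. The angles $\angle(Az,e_1)$ and $\angle(A_0z,A_0z_0)$ agree to within a factor $1+\epsilon/2$. Moreover

$$(1+\epsilon/2)\varphi_2+\epsilon\varphi/4\le\varphi_1,\qquad(1+\epsilon/2)(\varphi_1+\epsilon\varphi/4)\le\varphi.$$

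The triangle inequality now gives

$$A^{-1}D_{\varphi_2}\subset\Gamma(A_0,w)\subset A^{-1}D_\varphi.$$

By (10) this cone is retained. It therefore suffices for $T$ to meet every retained cone.

Following the covering method of Rogers [17], choose $\lceil2\Lambda/\lambda\rceil$ independent uniform directions, and then add one point from each cone which was missed. The expected number of additions is at most $Me^{-\Lambda}\le1/\lambda$. This proves (11).

### 4.3 Directions in $R^n$

For $P\in\mathcal P$ let

$$\mathcal R_P=\{G\in R^{n\times m}:PG\in\mathcal A^+\}.$$

If $G$ is Gaussian then so is $PG$. Each $\mathcal R_P$ thus has Gaussian measure at least $\omega$.

We use the $\epsilon$-net theorem in the following form [5]. If a semialgebraic family has Vapnik–Chervonenkis dimension at most $d$, with $d\ge1$, then some set of at most $C(d/\omega)\log(2/\omega)$ points meets every member whose probability is at least $\omega$.

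For fixed $G$, membership of $\mathcal R_P$ is decided by comparing the entries of $PG$ with grid values. This involves at most $\ell=Cm^8$ affine inequalities in $P\in R^{mn}$. If $d\ge mn$ matrices are shattered, the bound on the number of cells in a hyperplane arrangement gives

$$2^d\le\big(e\ell d/(mn)\big)^{mn}.$$

Hence $d\le Cmn\log m$. By (9) there are matrices $G_1,\dots,G_J$ meeting every $\mathcal R_P$, with $J\le C\omega^{-1}nm^2\log^2m$.

By (11) and Lemma 1, the set $\{G_jz:1\le j\le J,\ z\in T\}$ is a descent set. By (8) and (9) its size is at most

$$\frac{Cnm^4\log^3m}{\omega\lambda}\le Cn\,m^{11/2}(\log m)^4\mu^{-k}\le Ck^6n\mu^{-k}.\qquad ♠$$

## 5 The lower bound

A uniformly random kink only shows that $N$ is at least of order $\mu^{-k}$. To gain the factor $n$, the $k$ directions across the kink are chosen at random, and its axis is then chosen to avoid the given set. The second step uses an argument which Gluskin [11] introduced for problems of discrepancy type. Put

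$$\psi(t)=-\log\big(1-e^{-t^2/2}\big)=\sum_{j\ge1}j^{-1}e^{-jt^2/2},\qquad t>0.$$

**Lemma 4** *Let $E\subset R^n$ be a subspace of dimension $d$, and let $0<\eta<1$. Let $w_i$ be finitely many unit vectors, and let $t_i>0$ satisfy $\sum_i\psi(t_i)<\eta^2d$. Then some $v\in E$ has $\|v\|>(1-\eta)\sqrt d$ and $|v^Tw_i|\le t_i$ for all $i$.*

**Proof:** Let $v$ be standard Gaussian in $E$. Šidák's inequality [18] states that centred, jointly Gaussian variables $X_i$ satisfy

$$\Pr(|X_i|\le t_i\text{ for all }i)\ge\prod_i\Pr(|X_i|\le t_i).$$

Each $v^Tw_i$ has variance at most one, so the corresponding factor is at least $1-e^{-t_i^2/2}$. All the constraints therefore hold with probability greater than $e^{-\eta^2d}$.

On the other hand, Chernoff's bound $\Pr(\|v\|^2\le xd)\le(xe^{1-x})^{d/2}$, with $x=(1-\eta)^2$, gives $\Pr(\|v\|\le(1-\eta)\sqrt d)\le e^{-\eta^2d}$. ♠

**Lemma 5** *Let $B$ be a $k\times n$ matrix of rank $k$, let $v\in\ker B$, and let $\tau>0$. Suppose $\tau\|v\|\ge\|B\|\tan\varphi$, and $\tau|v^Ts|\le\|Bs\|$ for all $s\in S$. Then $S$ is not a $(k,\mu)$-descent set.*

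**Proof:** Let the first row of $P$ be $v^T/\|v\|$, and let the others be an orthonormal basis of the row space of $B$. If $s\in S$ and $Ps=(t,y)$, then

$$\|y\|\ge\|Bs\|/\|B\|\ge\tau\|v\|\,|t|/\|B\|\ge|t|\tan\varphi.$$

Hence $Ps\notin D_\varphi$, and Lemma 1 applies. ♠

**Theorem 6** $N(n,k,\mu)\ge ck^{-3}n\mu^{-k}$.

**Proof:** Let $S$ be a descent set of $N$ unit vectors. For uniformly random $P\in\mathcal P$ each $Ps$ has a uniform direction, so $N\ge1/\sigma(D_\varphi)\ge\mu^{-k}$. This settles the case $n<257m^3$.

Also, $S$ is a positive spanning set, so $N\ge n+1$. This settles the case $\cos^2\varphi\le1/m$, where $\mu^{-k}\le\sqrt e$.

Assume now that $n\ge257m^3$ and $\cos^2\varphi>1/m$. Put $\eta=1/(4m)$ and $\tau=(1+1/m)\tan\varphi$. Let $B$ be a Gaussian $k\times n$ matrix. With probability at least $1-e^{-2}$,

$$\|B\|\le\sqrt n+\sqrt k+2\le(1+\eta)\sqrt{n-k}. \tag{12}$$

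For each $s\in S$ the vector $Bs$ is standard Gaussian in $R^k$. Therefore

$$E\,\psi\!\left(\frac{\|Bs\|}{\tau}\right)=\sum_{j\ge1}\frac1j\left(\frac{\tau^2}{\tau^2+j}\right)^{k/2}\le\left(\frac{\tau}{\sqrt{1+\tau^2}}\right)^{k-1}\tau\sum_{j\ge1}j^{-3/2}\le8\sqrt m\,\mu^k.$$

The last step uses $\tau/\sqrt{1+\tau^2}\le(1+1/m)\mu$ and $\tau\le(1+1/m)\mu\sqrt m$. By Markov's inequality, some $B$ of rank $k$ satisfies both (12) and

$$\sum_{s\in S}\psi(\|Bs\|/\tau)\le16N\sqrt m\,\mu^k.$$

Suppose the right side were less than $\eta^2(n-k)$. Lemma 4 would give $v\in\ker B$ with $\|v\|>(1-\eta)\sqrt{n-k}$ and $\tau|v^Ts|\le\|Bs\|$ on $S$. Since $(1+1/m)(1-\eta)\ge1+\eta$, this contradicts Lemma 5. Hence

$$N\ge\frac{n-k}{256\,m^{5/2}\mu^k}.\qquad ♠$$

Theorems 3 and 6 establish (2). An orthonormal frame has $2n$ members, so the number of frames in Theorem 2 is also of optimal order for fixed $k$.

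## 6 Householder frames

A *Householder frame* is the orthonormal frame of a matrix $H=I-2uu^T$ with $\|u\|=1$. Most columns of $H$ lie close to coordinate axes, so a kink which avoids those axes can be met by only a few columns. The next lemma makes this precise.

Let $\xi\in R^n$ have independent entries, each uniform on $[-2,-1]\cup[1,2]$.

**Lemma 7** *For every Householder matrix $H$, the sum of the densities of $\xi^THe_1,\dots,\xi^THe_n$ is at most $C$ on $[-1/2,1/2]$.*

**Proof:** Write $\xi=\frac32\zeta+U$, where $\zeta$ has independent random signs and $U$ is independent and uniform on $[-1/2,1/2]^n$. Let $w$ be a unit vector. The density of $w^TU$ is symmetric and unimodal, and it is at most $\sqrt2$ by Ball's theorem on sections of the cube [3]. By unimodality and Hoeffding's inequality, its value at $z$ is also at most

$$(2/|z|)\Pr(w^TU\ge|z|/2)\le(2/|z|)e^{-z^2/2}.$$

It is therefore at most $Ce^{-|z|}$. Since $E\exp|\frac32w^T\zeta|\le2e^{9/8}$, convolution shows that the density of $w^T\xi$ is at most $Ce^{-|z|}$ too.

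If $|u_i|>1/4$, the density of $\xi^THe_i$ is thus at most $Cu_i^2$. Otherwise write

$$\xi^THe_i=(1-2u_i^2)\xi_i+\beta\,w^T\xi,\qquad\beta=2|u_i|\sqrt{1-u_i^2},$$

where $w$ is a unit vector with $w_i=0$. The two terms are independent, and the first has modulus at least $7/8$. On $[-1/2,1/2]$ the density vanishes if $\beta=0$. If $\beta>0$ it is at most $C\beta^{-1}e^{-3/(8\beta)}\le Cu_i^2$. Summing over $i$ gives the result. ♠

**Theorem 8** *For each $k$ there is a $\mu_k>0$ such that, for all $n>k$ and $0<\mu\le\mu_k$, the least number of Householder frames whose union is a $(k,\mu)$-descent set lies between $c_kn\mu^{-k}$ and $C_kn\mu^{-k}$.*

**Proof:** Every unit vector is, up to sign, the first column of a Householder matrix. Theorem 3 therefore gives the upper bound.

For the lower bound, assume $\mu\le1/2$, and suppose that the frames of $I-2u_ju_j^T$, $1\le j\le J$, form a descent set. Let $B$ have first row $\xi^T$ and $k-1$ further independent Gaussian rows. Then $B$ has rank $k$ almost surely. Since $E\|B\|_F^2\le4kn$, one has $\|B\|\le4\sqrt{kn}$ with probability at least $3/4$.

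Put $\tau=8m\tan\varphi$. Let $S_0$ consist of those columns $s$ of the $J$ matrices for which $|\xi^Ts|\le1/2$. Impose on $v\in\ker B$ the constraints

$$|v^Te_i|\le\frac1{6\tau}\ \ (i\le n),\qquad|v^Tu_j|\le\frac1{6\tau}\ \ (j\le J),\qquad|v^Ts|\le\frac{\|Bs\|}\tau\ \ (s\in S_0). \tag{13}$$

The first two groups give $\tau|v^Ts|\le1/2$ for every column $s$. Hence (13) implies $\tau|v^Ts|\le\|Bs\|$ for every member of every frame.

The sum in Lemma 4 for these constraints is

$$\Sigma=(n+J)\,\psi\big(1/(6\tau)\big)+\sum_{s\in S_0}\psi(\|Bs\|/\tau).$$

Its first term is at most $C_k(n+J)\tau^k$, because $t^k\psi(t)$ is bounded. The last $k-1$ entries of $Bs$ are independent of $\xi$ and have joint density at most one. By Lemma 7 the second term has expectation at most

$$CJ\int_{R^k}\psi(\|y\|/\tau)\,dy\le C_kJ\tau^k.$$

Thus some $B$ of rank $k$ has $\|B\|\le4\sqrt{kn}$ and $\Sigma\le C_k(n+J)\mu^k$.

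Suppose $\Sigma<(n-k)/4$. Lemma 4 then gives a solution of (13) with $\|v\|>\frac12\sqrt{n-k}\ge\frac12\sqrt{n/m}$. Consequently $\tau\|v\|\ge4\sqrt{mn}\tan\varphi\ge\|B\|\tan\varphi$, contrary to Lemma 5.

Hence $\Sigma\ge n/(4m)$, and so $n+J\ge c_kn\mu^{-k}$. For sufficiently small $\mu_k$ the term $n$ is at most half of the right side, which gives the result. ♠

The same weakness appears when one frame is drawn at random. Part (ii) below concerns the distribution used in [16].

**Theorem 9** *Let $n\ge2$ and $0<\theta<\pi/2$.*

*(i) For any distribution on Householder frames, there is a wedge of angle $\theta$ for which the frame contains a descent direction with probability at most $C\theta$.*

*(ii) Let $n$ be even, and let $H=I-2uu^T/\|u\|^2$ with $u$ uniform on $[-1,1]^n$. There is a wedge of angle $\theta$ for which this probability is at most $5e^{-\beta^2n/128}$, where $\beta=(1-t)/(1+t)$ and $t=\tan(\theta/2)$.*

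**Proof:** Any nonzero orthogonal vectors $\xi$ and $v$ define a wedge of angle $\theta$ through

$$f(x)=\cos(\theta/2)\frac{|\xi^Tx|}{\|\xi\|}-\sin(\theta/2)\frac{v^Tx}{\|v\|}.$$

For (i), take $\xi$ as in Lemma 7. Put $(v_{2l-1},v_{2l})=\pm(\xi_{2l},-\xi_{2l-1})$ with independent random signs, and put $v_n=0$ if $n$ is odd. Then $v\perp\xi$ and $\|\xi\|\le3\|v\|$.

Fix $H=I-2uu^T$ with $\|u\|=1$, and define

$$X=\min_i|\xi^THe_i|,\qquad Y=2+2|v^Tu|.$$

Since $|v^THe_i|\le Y$, the frame contains a descent direction only if $X<3tY$. Lemma 7 gives $\Pr(X<x)\le Cx$ for all $x>0$. Given $\xi$, the variable $v^Tu$ is a sum of random signs whose squared coefficients total at most $8$. Hence $\Pr(Y\ge j-1\mid\xi)\le Ce^{-cj^2}$, and

$$\Pr(X<3tY)\le\sum_{j\ge1}\Pr(X<3tj,\ Y\ge j-1)\le Ct\sum_{j\ge1}je^{-cj^2}\le C\theta.$$

Averaging over $H$ and applying Fubini's theorem yields the required wedge.

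For (ii), take $\xi=(1,\dots,1)$ and $v=(1,-1,\dots,1,-1)$. Suppose $\|u\|^2\ge n/4$, $|\xi^Tu|\le\beta n/8$ and $|v^Tu|\le\beta n/8$. As $|u_i|\le1$, every column $s$ of $H$ then satisfies

$$|\xi^Ts|\ge1-\beta=t(1+\beta)\ge t|v^Ts|,$$

so $f(\pm s)\ge0$. By Hoeffding's inequality, the three conditions fail with total probability at most $e^{-n/72}+4e^{-\beta^2n/128}$. ♠

Part (ii) cannot be extended to obtuse angles. If $\theta>\pi/2$ then $a^Tb>0$, so every orthonormal basis has a member $q$ with $(a^Tq)(b^Tq)>0$. One of $\pm q$ is then a descent direction.

## 7 Discussion and conclusion

The lower bounds do not depend on the kinks being curved. In (4), replace $\|y\|$ by the support function of a centred regular simplex of inradius one, and divide by $k$. The result is a $(k,\mu/k)$-kink with $k+1$ linear pieces, whose descent directions are all descent directions of (4). For fixed $k$ and small $\mu$, the orders in (2) and Theorem 8 therefore hold for maxima of $k+1$ linear functions alone.

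Theorem 2 gives a stationarity test. Let $F=\max_{i\le k+1}F_i$, where each $\nabla F_i$ has norm at most one and Lipschitz constant $L$. Let $K$ be the convex hull of the gradients at $x$ of those pieces which are active somewhere within distance $h$ of $x$. If $K$ is at distance at least $\mu$ from the origin, some frame member $q$ satisfies

$$F(x+hq)\le F(x)-c_k\mu h/\sqrt n+Lh^2/2.$$

If all the frames fail with $h<2c_k\mu/(L\sqrt n)$, then $K$ contains a vector of norm less than $\mu$.

Neither $k$ nor $\mu$ needs to be known in order to find a descent direction. For each $k<n$, list the frames of Theorem 2 for $\mu=1/2,1/4,\dots$ in turn. Interleave these lists so that the $k$th occupies one position in every $2^k$. The resulting single sequence contains a descent direction for each $(k,\mu)$-kink within its first $C_k\mu^{-k}$ frames.

The lower bounds concern directions chosen without using the sizes of earlier function values, and model based methods may do better on convex problems. Such adaptation does not help on the nonconvex class of continuous, positively homogeneous functions bounded above by some $(k,\mu)$-kink. If fewer than $N$ evaluations all return zero, they are consistent with $\min\{0,f\}$ for some kink $f$. On this class a deterministic method needs exactly $N$ evaluations, in the worst case, to observe a negative value. This refines the link with global optimization in $n-1$ dimensions drawn in [16]: the cost is that of a search in $k$ dimensions, repeated about $n$ times.

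In conclusion, the least size of a descent set has been determined up to factors polynomial in $k$. For fixed $k$ and small $\mu$, general orthonormal frames attain it, while Householder frames lose a factor of order $n$. The constants are large, so the results do not explain the experiments of [16], where $n\le8$. An explicit construction of optimal order, and the correct power of $k$ in (2), remain open.
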